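\documentclass[twocolumn]{autart}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\begin{frontmatter}

\title{Optimal energy margin of thrust vectoring UAVs with prescribed stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much energy a contact may supply to a hovering thrust vectoring UAV before its position can become unbounded. The vehicle is a rigid body whose control force lies in a spherical sector of half-angle $\theta_M<90^\circ$ and whose torque is independently bounded by $\tau_M$. It must present a prescribed stiffness to unknown, slowly varying loads from a compact convex set, and a contact is any wrench whose net work is bounded above. The best energy margin over all causal controllers is shown to equal the value of a covering problem involving four loads. Every smaller value is achieved by an explicit hybrid controller, passive within its margin, whose attitude planner remembers past loads. For an isotropic stiffness $k$, and loads that have no upward component and include all horizontal forces up to $mg\tan\theta_M$, the optimum is computed explicitly when $\theta_M\leq45^\circ$, and for every $\theta_M$ it tends to $3(mg\tan\theta_M)^2/(2k)$ as $\tau_M\to\infty$. Controllers whose steady attitude depends only on the present load reach at most one third of this limit. Those that select the closest feasible attitude have zero margin once some load makes the desired attitude infeasible.
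\end{abstract}

\end{frontmatter}

\section{Introduction}

Unmanned Aerial Vehicles (UAVs) with tilted or tiltable propellers can push sideways without rotating their frame. They are therefore used as flying end-effectors, in tasks such as contact-based inspection \cite{Ryll2019,Bodie2021}. On many of these platforms, however, the thrust is confined to a cone around a body axis, so that the frame must still be inclined to resist a strong wind or a large contact force. The established remedy is to give position priority over orientation, replacing the desired attitude with a feasible one close to it \cite{Hua2015,Franchi2018}. Invernizzi and Lovera \cite{InvLov2017} developed this idea on $\mathrm{SE}(3)$ for a force constrained to a spherical sector, generating the reference attitude by means of a dynamic planner; the approach was extended in \cite{InvLovZac2020}. The guarantees in these four works concern free flight.

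In contact, the usual requirement is stability against an unknown passive environment. For unconstrained systems this is closely tied to passivity of the closed loop, by the passivity theorem and its converses \cite{ColgateHogan1988,Stramigioli2015,Khong2018}. Passive designs have accordingly been proposed for fully actuated UAVs near hovering \cite{Rashad2019} and for aerial manipulators \cite{Kim2018}. The lateral force limit has been considered in \cite{Keipour2022}, where the attitude set-point is chosen to maximize the acceleration reserve under a constant external force. A basic question appears to have been left open. Given the cone, the torque limit and the stiffness required by the task, how energetic a contact can the vehicle survive, and which controller does best?

In this work the question is answered exactly for set-point regulation, using the force model of \cite{InvLov2017} together with an arbitrary bound on the torque. The difficulty is that a controller cannot tell a change of load from a passive environment that pulls on top of the previous load. If it inclines the frame too far, the previous load can no longer be balanced, and an environment that now merely blocks the rotation lets the vehicle slide away at no cost. The attitude must thus remain compatible with several past loads at once. This gives an upper bound that holds for every causal controller, passive or not. The main result is that the bound is sharp. For an isotropic stiffness and a sufficiently rich set of loads it reduces to a scalar minimization if $\theta_M\leq45^\circ$. In the same setting, for any cone and in the limit of large torque, the optimum is at least three times what is attainable with a steady attitude that depends on the present load alone. The factor comes from Jung's inequality \cite{Jung1901} between the diameter and the circumradius of a planar set.

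The controller uses several known devices: an attitude potential with damping \cite{Bullo1999}, a virtual point joined to the vehicle by a force-limited spring \cite{Colgate1995,Kikuuwe2010}, and a lossless transmission with variable ratio \cite{Peshkin2001}. The new elements are a memory of loads, which determines the reference attitude, and a rule that updates the force limit without generating energy.

The remainder of the paper has the following structure. Section \ref{sec:model} presents the model. Section \ref{sec:margin} defines the energy margin and states the main results. The control law is given in Section \ref{sec:control} and its reference attitude in Section \ref{sec:planner}. Section \ref{sec:num} evaluates the margin in an example. The longer proofs are collected in the Appendix.

\section{Mathematical modelling\label{sec:model}}

This section fixes the notation and the actuation constraints.

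\subsection{Kinematics}

The configuration is $(x,R)\in\mathbb{R}^3\times\mathrm{SO}(3)$, where $x$ is the position of the center of mass in the inertial frame $\{e_1,e_2,e_3\}$ and $R$ is the attitude. With $v$ the inertial velocity and $\omega$ the body angular velocity,
\begin{equation}
\dot x=v,\qquad \dot R=R\hat\omega,\label{eq:kin}
\end{equation}
where $\hat\omega\xi=\omega\times\xi$; the inverse of the hat map is denoted by $\vee$. The distance $d(R,R')\in[0,\pi]$ is the rotation angle of $R^TR'$. The Euclidean norm is $\|\cdot\|$, and $\pi_{\mathcal C}$ is the Euclidean projection on a closed convex set $\mathcal C$. The extreme eigenvalues of a symmetric matrix are $\lambda_m(\cdot)$ and $\lambda_M(\cdot)$. Finally, $a_+=\max(a,0)$ and $\mathrm{sat}(\xi)=\xi/\max(1,\|\xi\|)$.

\subsection{Dynamics}

Let $m$ be the mass, $J$ the inertia matrix, $(f_c,\tau_c)$ the control wrench and $(f_e,\tau_e)$ the external wrench, with $f_e$ resolved in the inertial frame. Then
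\begin{align}
m\dot v&=-mge_3+Rf_c+f_e,\label{eq:dynv}\\
J\dot\omega&=-\omega\times J\omega+\tau_c+\tau_e.\label{eq:dynw}
\end{align}
The control wrench is \emph{admissible} if $\|\tau_c\|\leq\tau_M$ and $f_c$ belongs to the convex sector
\begin{equation}
\mathcal S=\left\{f:\ e_3^Tf\geq\|f\|\cos\theta_M,\ \|f\|\leq f_M\right\}.
\end{equation}
Throughout the paper $0\leq\theta_M<\pi/2$ and $0<\tau_M<\infty$. The coplanar platform corresponds to $\theta_M=0$. Actuator dynamics, and any coupling between the force and torque limits, are not modelled.

A \emph{load} is an unknown force $w$ at the center of mass that can act indefinitely, such as a steady wind or the weight of a payload. It is balanced by the inertial thrust
\begin{equation}
F(w)=mge_3-w.
\end{equation}
Loads range over a compact convex set $\mathcal W\subset\mathbb R^3$ such that
\begin{equation}
0\in\mathcal W,\qquad 0<\|F(w)\|<f_M\quad\forall w\in\mathcal W.\label{eq:loads}
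\end{equation}
The \emph{angular reserve} of the attitude $R$ for the load $w$ is
\begin{equation}
\sigma(R,w)=\theta_M-\angle\left(Re_3,F(w)\right).
\end{equation}
Whenever $0<\|F(w)\|<f_M$, the vector $F(w)$ belongs to $R\mathcal S$ if $\sigma\geq0$, and it is not an interior point of $R\mathcal S$ if $\sigma\leq0$. Moreover,
\begin{equation}
|\sigma(R,w)-\sigma(R',w)|\leq d(R,R').\label{eq:lipR}
\end{equation}

\section{Desired stiffness and energy margin\label{sec:margin}}

The desired position is the origin. A \emph{motion} is a solution of \eqref{eq:kin} on $[0,\infty)$, with $v$ and $\omega$ locally Lipschitz, that starts at rest from $x=0$ and from an attitude specified together with the controller. A \emph{controller} is any map that assigns a measurable admissible wrench to each motion and is causal: motions that agree on $[0,T]$ receive the same wrench on $[0,T]$. It may be discontinuous, have unlimited memory and use accelerations. Given the controller, the external wrench associated with a motion is determined by \eqref{eq:dynv}--\eqref{eq:dynw}.

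A \emph{load path of rate $\nu$} is a $\nu$-Lipschitz curve $w(t)\in\mathcal W$ with $w(0)=0$. A motion is \emph{driven} by it on an interval if $f_e=w$ and $\tau_e=0$ there.

\begin{defn}\label{def:stiff}
Stiffness. Let $K=K^T$ be positive definite. A controller has stiffness $K$ if for every $\epsilon>0$ there is $\nu>0$ such that each load path of rate $\nu$ drives at least one motion on $[0,\infty)$, and all such motions satisfy
\begin{equation}
\|x(t)-K^{-1}w(t)\|\leq\epsilon\quad\forall t\geq0.\label{eq:stiff}
\end{equation}
\end{defn}

Nothing is required of the attitude, in accordance with the priority given to position. Suppose now that the load stops at a value $\bar w$ at time $t_c$ and that a contact begins. The work done by the contact is
\begin{equation}
W(t)=\int_{t_c}^{t}\left((f_e-\bar w)^Tv+\tau_e^T\omega\right)ds.\label{eq:work}
\end{equation}

\begin{defn}\label{def:margin}
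Energy margin. A controller withstands the energy $E\geq0$ if there is $\nu>0$ with the following property. The position is bounded along every motion that is driven by a load path $w$ of rate $\nu$ on some interval $[0,t_c]$ and satisfies $W(t)\leq E$ for all $t\geq t_c$, with $\bar w=w(t_c)$. The energy margin is the supremum of the energies withstood, or zero if there are none.
\end{defn}

Every passive environment that initially stores at most $E$ satisfies $W\leq E$. As usual in coupled stability, this inequality is the only restriction on the contact. In particular, the contact may guide the vehicle or block its rotation.

The optimal margin is expressed in terms of
\begin{equation}
|w|=\sqrt{w^TK^{-1}w},\qquad D(w,q)=\tfrac12|w-q|^2.
\end{equation}
For a finite set $A\subset\mathcal W$ and a load $p\in A$, let
\begin{align}
\mathcal D(A)&=\max_{q,q'\in A}D(q,q'),\\
\mathcal M(A,p)&=\max_{R}\,\min_{q\in A}\left(D(p,q)+\tau_M\sigma(R,q)_+\right),
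\end{align}
and define
\begin{equation}
E^*=\inf_{A,\,p}\ \max\left\{\mathcal D(A),\,\mathcal M(A,p)\right\}.\label{eq:Estar}
\end{equation}
Here $p$ is the force acting at present, and $A$ collects earlier forces, any of which could be the true load. If the true load is $q$, a contact spends $D(p,q)$ to imitate $p$, and at most $\tau_M\sigma_+$ to turn the frame until $q$ can no longer be resisted.

\begin{thm}\label{thm:main}
(Optimal energy margin). Consider the system \eqref{eq:kin}--\eqref{eq:dynw}, a compact convex load set satisfying \eqref{eq:loads} and a symmetric positive definite matrix $K$.
\begin{enumerate}
\item No controller with stiffness $K$ withstands an energy $E>E^*$.
\item For every $0\leq E<E^*$, the controller of Sections \ref{sec:control} and \ref{sec:planner} has stiffness $K$ and withstands $E$.
\item The infimum in \eqref{eq:Estar} is attained by a set of at most four loads, and $E^*>0$ if and only if $\theta_M>0$.
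\end{enumerate}
\end{thm}
\begin{pf}
Part 1 is proved in Appendix \ref{app:upper}, part 2 is contained in Proposition \ref{prop:closed}, and part 3 is proved in Appendix \ref{app:cover}.
\end{pf}

\begin{prop}\label{prop:explicit}
(Isotropic stiffness). Let $K=kI_{3\times3}$ and $\theta_M>0$. Assume that $e_3^Tw\leq0$ on $\mathcal W$ and that $\mathcal W$ contains all horizontal forces of modulus at most $mg\tan\theta_M$. Let $U(\alpha)=(mg\tan\alpha)^2/(2k)$ and
\begin{equation}
E_0=\min_{0\leq\alpha\leq\theta_M}\max\left\{3U(\alpha),\,U(\alpha)+\tau_M(\theta_M-\alpha)\right\}.\label{eq:E0}
\end{equation}
Then $E^*\leq E_0$, with equality if $\theta_M\leq\pi/4$. For every $\theta_M<\pi/2$,
\begin{equation}
\lim_{\tau_M\to\infty}E^*=\frac{3\,(mg\tan\theta_M)^2}{2k}.\label{eq:limit}
\end{equation}
\end{prop}
\begin{pf}
See Appendix \ref{app:cover}.
\end{pf}

A controller has a \emph{static attitude law} $\Pi:\mathcal W\to\mathrm{SO}(3)$ if $d(R(t),\Pi(w(t)))\leq\epsilon$ can be added to \eqref{eq:stiff} in Definition \ref{def:stiff}.

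\begin{prop}\label{prop:static}
(Static attitude laws). The margin of a controller with stiffness $K$ and static attitude law $\Pi$ is at most
\begin{equation}
\inf_{p,q\in\mathcal W}\left(D(p,q)+\tau_M\sigma(\Pi(p),q)_+\right).\label{eq:static}
\end{equation}
Under the assumptions of Proposition \ref{prop:explicit}, it is at most
\begin{equation}
\min_{0\leq\alpha\leq\theta_M}\left(U(\alpha)+\tau_M(\theta_M-\alpha)\right)\leq U(\theta_M),\label{eq:static2}
\end{equation}
and $U(\theta_M)$ is one third of the limit \eqref{eq:limit}.
\end{prop}
\begin{pf}
See Appendix \ref{app:upper} for \eqref{eq:static} and Appendix \ref{app:cover} for \eqref{eq:static2}.
\end{pf}

\begin{rem}
Let $\Pi(w)$ be an attitude closest to a desired $R_d$ among those with $\sigma\geq0$. If $R_d$ is infeasible for some $w\in\mathcal W$, then $\sigma(\Pi(w),w)=0$, and \eqref{eq:static} with $p=q=w$ shows that the margin is zero. The proof of part 1 of Theorem \ref{thm:main} also applies with $K^{-1}=0$, which describes integral action on the position error. In that case the margin is zero as soon as $\mathcal W$ contains finitely many loads for which no common attitude has positive reserve.
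\end{rem}

\section{Control law design\label{sec:control}}

Let $0\leq E<E^*$ and fix $\varepsilon>0$ such that
\begin{equation}
\bar E=E+6\varepsilon<E^*.
\end{equation}
The controller contains a virtual point $y\in\mathbb R^3$, with $y(0)=0$. It is tied to the origin and to the vehicle by two springs, whose forces are
\begin{equation}
z=K_py,\qquad u=k_s(x-y).
\end{equation}
The gains are $k_s\geq\lambda_M(K)(E+2\varepsilon)/\varepsilon$ and
\begin{equation}
K_p^{-1}=K^{-1}-k_s^{-1}I_{3\times3}\succeq\frac{E+\varepsilon}{E+2\varepsilon}K^{-1}.\label{eq:Kp}
\end{equation}
In series the springs have stiffness $K$: for every $w$,
\begin{equation}
x-K^{-1}w=K_p^{-1}(z-w)+k_s^{-1}(u-w).\label{eq:series}
\end{equation}

The force of the second spring is limited by means of a grid of loads. Let $\mathcal W_\delta$ be the closed $\delta$-neighborhood of $\mathcal W$ in the norm $|\cdot|$. There are $\delta_0,L>0$ such that, on $\mathcal W_{\delta_0}$, one has $0<\|F\|<f_M$ and $\sigma(R,\cdot)$ is $L$-Lipschitz in $|\cdot|$ for all $R$. With $r=\sqrt{2(E+2\varepsilon)}$, choose $0<\delta\leq\min(\delta_0,r/2)$ such that
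\begin{equation}
7r\delta+\tfrac{49}{2}\delta^2+4\tau_ML\delta\leq\varepsilon.\label{eq:delta}
\end{equation}
Let $\mathcal G\subset\mathcal W_\delta$ be a finite set containing $0$ such that, in the norm $|\cdot|$, $\mathcal G$ is $\delta/4$-dense in $\mathcal W_\delta$ and $\mathcal G\cap\mathcal W$ is $\delta$-dense in $\mathcal W$. For $w\in\mathcal W$, define
\begin{equation}
\mathcal G_w=\{q\in\mathcal G:\ |q-w|\leq\delta\}.
\end{equation}
If $|n|=1$, a grid point $q$ nearest to $w+\frac34\delta n$ belongs to $\mathcal G_w$ and satisfies $n^TK^{-1}(q-w)\geq\delta/2$. By separation, with $\eta=\frac12\delta\sqrt{\lambda_m(K)}$,
\begin{equation}
\{\xi:\ \|\xi-w\|\leq\eta\}\subset\mathrm{conv}\,\mathcal G_w.\label{eq:ball}
\end{equation}
The controller stores a set $B\subset\mathcal G$, with convex hull $\mathcal C$. Initially $B$ consists of the grid points with $\tau_M\sigma(R(0),q)\geq\varepsilon$. It is updated by the following rules, applied in this order:
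\begin{enumerate}
\item[(B1)] a point $q$ is removed when $\sigma(R,q)$ falls to zero;
\item[(B2)] whenever $u\in\mathcal C$, every $q\in\mathcal G$ with $\tau_M\sigma(R,q)\geq\varepsilon$ is included.
\end{enumerate}

The reference attitude $R_p$, constructed in Section \ref{sec:planner}, is continuous and moves only when the virtual point does:
\begin{equation}
\dot R_p=R_p(N\dot y)^{\wedge},\label{eq:gear}
\end{equation}
where the matrix $N$ is uniformly bounded. Let $e_R=\frac12(R_p^TR-R^TR_p)^\vee$. Choose $k_R\geq1$ and $\tau_1,\tau_2>0$ with
\begin{equation}
\tau_1+\tau_2=\tau_M,\qquad\frac\pi2\left(\tau_2+\frac{\tau_M}{k_R}\right)\leq\varepsilon,\label{eq:tau12}
\end{equation}
and let $\tau_R=\tau_1\mathrm{sat}(k_Re_R)$. For arbitrary damping gains $k_v,k_\omega,k_y>0$, define $u_0=\pi_{\mathcal C}(u)$ and $u_c=\pi_{\mathcal C}(u+k_vv)$. The control law is
\begin{align}
f_c&=R^T\left(mge_3-u_c\right),\label{eq:fc}\\
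\tau_c&=-\tau_R-\tau_2\,\mathrm{sat}(k_\omega\omega),\label{eq:tc}\\
k_y\dot y&=u_0-z+N^T\tau_R.\label{eq:proxy}
\end{align}
It is admissible, because $F(q)\in R\mathcal S$ for all $q\in B$ and $\mathcal S$ is convex. If $B$ becomes empty, we set $f_c=0$ and $u_0=0$ from then on. This convention only makes the controller defined for every motion: the event does not occur within the margin.

The last term in \eqref{eq:proxy} reflects the attitude error onto the virtual point, so that turning the reference cannot create energy. To make this precise, define the attitude potential
\begin{equation}
\Phi=\tau_1\int_0^{d(R,R_p)}\min(1,k_R\sin s)\,ds.
\end{equation}
From $\arcsin(1/k_R)\leq\pi/(2k_R)$ and \eqref{eq:tau12},
\begin{equation}
\Phi\geq\tau_M\min\left(d(R,R_p),\tfrac\pi2\right)-\varepsilon.\label{eq:Phi}
\end{equation}
The storage function for the load $w$ is $V_w=\mathcal T+Q_w+H_w$, where
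\begin{align}
\mathcal T&=\tfrac12m\|v\|^2+\tfrac12\omega^TJ\omega,\\
Q_w&=\tfrac12(z-w)^TK_p^{-1}(z-w)+\Phi,\\
H_w&=\tfrac1{2k_s}\left(\|u-w\|^2-\|u-u_0\|^2\right).
\end{align}
The term $H_w$ can be negative. If $\mathcal G_w\subset B$, however, \eqref{eq:ball} gives $\|u-u_0\|\leq(\|u-w\|-\eta)_+$, and therefore
\begin{equation}
2k_sH_w\geq\min\left(\|u-w\|^2,\ \eta\|u-w\|\right).\label{eq:H}
\end{equation}

\begin{prop}\label{prop:energy}
(Energy balance). Let $w(t)$ be Lipschitz. As long as $B$ is not empty, $V_w$ does not increase at the updates of the controller, and almost everywhere between them
\begin{equation}
\dot V_w=(f_e-w)^Tv+\tau_e^T\omega-(x-K^{-1}w)^T\dot w-\Delta,\label{eq:balance}
\end{equation}
where
\begin{equation}
\Delta=k_y\|\dot y\|^2+\tau_2\,\omega^T\mathrm{sat}(k_\omega\omega)+(u_c-u_0)^Tv
\end{equation}
and $(u_c-u_0)^Tv\geq\|u_c-u_0\|^2/k_v$.
\end{prop}
\begin{pf}
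Rule (B1) cannot decrease the distance $\|u-u_0\|$ of $u$ from $\mathcal C$, and (B2) leaves it equal to zero. All other terms of $V_w$ are continuous in time. The vector $e_R$ has modulus $\sin d(R,R_p)$ and lies along the axis of $R_p^TR$, so \eqref{eq:gear} yields $\dot\Phi=\tau_R^T(\omega-N\dot y)$. The gradient of $\frac12\|u-\pi_{\mathcal C}(u)\|^2$ is $u-u_0$. Hence, for constant $w$,
\begin{align*}
\dot{\mathcal T}&=(f_e-u_c)^Tv+(\tau_e+\tau_c)^T\omega,\\
\dot Q_w&=(z-w)^T\dot y+\tau_R^T(\omega-N\dot y),\\
\dot H_w&=(u_0-w)^T(v-\dot y).
\end{align*}
Adding these and using \eqref{eq:tc}--\eqref{eq:proxy} gives \eqref{eq:balance} with $\dot w=0$. By \eqref{eq:series}, the gradient of $V_w$ with respect to $w$ is $-(x-K^{-1}w)$. The last inequality is the firm nonexpansiveness of $\pi_{\mathcal C}$.
\end{pf}

\begin{prop}\label{prop:closed}
(Stability of the full motion). Let $0\leq E<E^*$. For any inertia matrix and any $k_v,k_\omega,k_y>0$, the law \eqref{eq:fc}--\eqref{eq:proxy}, with the reference attitude of Section \ref{sec:planner}, has stiffness $K$. Moreover, there is $\nu>0$ such that, along the motions considered in Definition \ref{def:margin}, $x$, $v$ and $\omega$ are uniformly bounded and
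\begin{equation}
0\leq V_{\bar w}(t)\leq V_{\bar w}(t_c)+W(t)\quad\forall t\geq t_c.\label{eq:passive}
\end{equation}
If the contact ends, i.e., $f_e=\bar w$ and $\tau_e=0$ from some time on, then $x\to K^{-1}\bar w$, while $v$, $\omega$ and $d(R,R_p)$ tend to zero.
\end{prop}
\begin{pf}
See Appendix \ref{app:closed}.
\end{pf}

Inequality \eqref{eq:passive} states that the closed loop is passive at the contact port within its margin. In view of Theorem \ref{thm:main}, giving up this property cannot improve the optimal margin.

\section{Reference attitude computation\label{sec:planner}}

The planner samples the force $z$, which acts as an estimate of the load. The sampling times are $t_0=0$ and
\begin{equation}
t_{j+1}=\inf\{t>t_j:\ |z(t)-z_j|=\delta\},\quad z_j=z(t_j).
\end{equation}
Let $q_j$ be a point of $\mathcal G\cap\mathcal W$ nearest to the projection of $z_j$ on $\mathcal W$, both operations being taken in the norm $|\cdot|$. Ties are resolved by a fixed rule, here and below. Projections are nonexpansive, so
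\begin{equation}
|q_j-w|\leq|z_j-w|+\delta\quad\forall w\in\mathcal W.\label{eq:quant}
\end{equation}
The memory starts from $A_0=\{0\}$ and evolves according to
\begin{equation}
A_j=\{q_j\}\cup\{q\in A_{j-1}:\ D(q,q_j)\leq\bar E\}.\label{eq:memory}
\end{equation}
Thus a past load is forgotten only when a contact of energy $\bar E$ could not account for the new sample. The target $P_j$ is an attitude closest to the desired attitude $R_d$ subject to
\begin{equation}
\tau_M\sigma(P_j,q)\geq\bar E-D(q_j,q)\quad\forall q\in A_j.\label{eq:target}
\end{equation}
These constraints can always be met. By induction $\mathcal D(A_j)\leq\bar E<E^*$, so \eqref{eq:Estar} gives $\mathcal M(A_j,q_j)\geq E^*$. At an attitude that attains $\mathcal M(A_j,q_j)$, one has $\tau_M\sigma_+\geq E^*-D(q_j,q)>0$ for all $q\in A_j$, which implies \eqref{eq:target}.

The initial attitude is $R(0)=P_0$, and quantities with index $-1$ are set equal to those with index $0$. Consecutive targets are joined by
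\begin{equation}
\Gamma_j(s)=\exp(s\hat\xi_j)\,P_{j-1}\exp(s\chi_j\hat e_3),\quad s\in[0,1].
\end{equation}
Here $\exp(\hat\xi_j)$, with $\|\xi_j\|\leq\pi$, is a shortest rotation taking $P_{j-1}e_3$ to $P_je_3$, and $\chi_j\in[-\pi,\pi]$ is such that $\Gamma_j(1)=P_j$. The axis $\Gamma_j(s)e_3$ then describes a shortest arc on the sphere. For $t_j\leq t<t_{j+1}$, the reference attitude is
\begin{equation}
R_p=\Gamma_j\left(|z-z_j|^2/\delta^2\right).
\end{equation}
It reaches $P_j$ at the next sample, in whichever direction $z$ moves. Hence $R_p$ is continuous, and \eqref{eq:gear} holds with the bounded matrix
\begin{equation}
N=\frac{2}{\delta^2}\left(R_p^T\xi_j+\chi_je_3\right)(z-z_j)^TK^{-1}K_p.
\end{equation}

The resulting controller is well defined. Between updates its equations are locally Lipschitz. Since $u_0$ and $N^T\tau_R$ are bounded, so are $y$ and $\dot y$, and the samples cannot accumulate. Between two changes in the membership of a point in $B$, the frame must turn by at least $\varepsilon/\tau_M$, so these updates cannot accumulate either. For the same reasons, every load path drives a unique motion on $[0,\infty)$.

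The next proposition shows that a load, once seen, keeps a positive reserve for as long as the energy relative to it stays below the design level.

\begin{prop}\label{prop:reserve}
(Persistence of the reserve). Let $w\in\mathcal W$ and $t_a\leq t_b$. Suppose that $|z(t_a)-w|\leq\delta$ and that $Q_w\leq E+\varepsilon$ on $[t_a,t_b]$. Then, on this interval, $d(R,R_p)<\pi/2$ and
\begin{equation}
\tau_M\sigma(R,q)\geq\varepsilon\quad\forall q\in\mathcal G_w.
\end{equation}
\end{prop}
\begin{pf}
By \eqref{eq:Kp}, on $[t_a,t_b]$,
\begin{equation}
D(z,w)+\Phi\leq E+2\varepsilon,\label{eq:budget}
\end{equation}
and in particular $|z-w|\leq r$. Let $t_j\leq t_a<t_{j+1}$ and $\bar q=q_{j-1}$. Then $|z_j-w|\leq2\delta$ and $|z_{j-1}-w|\leq3\delta$, so \eqref{eq:quant} gives $|\bar q-w|\leq4\delta$.

For each $i\geq j$ with $t_i\leq t_b$, one has $|z_i-w|\leq r$ and hence $|q_i-\bar q|\leq r+5\delta$. By \eqref{eq:delta}, $\frac12(r+7\delta)^2\leq E+3\varepsilon<\bar E$. It follows from \eqref{eq:memory} that $\bar q$, which belongs to $A_{j-1}$, belongs to all these $A_i$.

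Now take $t\in[t_a,t_b]$ with $t_i\leq t<t_{i+1}$, and let $l\in\{i-1,i\}$. Since $|z_l-z(t)|\leq2\delta$, one has $|q_l-\bar q|\leq|z(t)-w|+7\delta$, and \eqref{eq:target} gives
\begin{equation*}
\tau_M\sigma(P_l,\bar q)\geq\bar E-\tfrac12\left(|z(t)-w|+7\delta\right)^2>0.
\end{equation*}
This inequality places $P_{i-1}e_3$ and $P_ie_3$ in a spherical cap of radius less than $\pi/2$. The cap contains the shortest arc between them, so the inequality holds for $R_p(t)$ as well. Using $|\bar q-w|\leq4\delta$ and \eqref{eq:delta}, and then \eqref{eq:budget} and \eqref{eq:Phi},
\begin{align*}
\tau_M\sigma(R_p,w)&\geq E+5\varepsilon-D(z,w)\geq\Phi+3\varepsilon\\
&\geq\tau_M\min\left(d(R,R_p),\tfrac\pi2\right)+2\varepsilon.
\end{align*}
Since $\sigma<\pi/2$, this forces $d(R,R_p)<\pi/2$, and \eqref{eq:lipR} yields $\tau_M\sigma(R,w)\geq2\varepsilon$. The claim follows from $\tau_ML\delta\leq\varepsilon$.
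\end{pf}

\begin{rem}
The steady attitude generated by the planner depends in general on the history of the load. Proposition \ref{prop:static} shows that some such dependence is unavoidable for a margin above \eqref{eq:static2}. The price of approaching $E^*$ with this construction is that $k_s$, $k_R$ and the size of the grid grow without bound.
\end{rem}

\section{Numerical results\label{sec:num}}

The values in this section are evaluations of \eqref{eq:E0} and \eqref{eq:static2}; no simulation is involved. The mass is $m=1.9$ kg, as in \cite{InvLov2017}, and the load set satisfies the assumptions of Proposition \ref{prop:explicit}.

For a compliant vehicle, with $k=15$ N/m, $\theta_M=30^\circ$ and $\tau_M=2$ N\,m, the optimal margin is $0.96$ J. This is close to the work $\tau_M\theta_M=1.05$ J that suffices to overturn the frame directly, so the torque is the limiting factor.

Table \ref{tab:margin} refers to a stiffer vehicle with a narrower cone. For $\tau_M=2$ N\,m, the optimum is already about $1.9$ times the bound for static attitude laws. Additional torque raises the optimum further, whereas that bound no longer changes.

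\begin{table}[htbp]
\caption{Energy margins in joules for $k=150$ N/m and $\theta_M=15^\circ$\label{tab:margin}}
\centering
\begin{tabular}{lcccc}
\hline
$\tau_M$ [N\,m] & $0.5$ & $2$ & $10$ & $\to\infty$\\
\hline
Optimum $E^*$ & $0.082$ & $0.157$ & $0.221$ & $0.249$\\
Bound \eqref{eq:static2} & $0.078$ & $0.083$ & $0.083$ & $0.083$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

The largest contact energy that a hovering UAV can be guaranteed to survive has been determined over all causal controllers, for a sector-bounded force, an independently bounded torque and a prescribed stiffness. The value is set by four loads, and it is approached by a control law that is passive within its margin. The planner selects the attitude closest to the desired one while retaining a reserve for every load that is still consistent with the observed history. The analysis covers set-point regulation and worst-case contacts. Time-varying references, coupled wrench limits and force sets without axial symmetry remain open. In the last case the attitudes compatible with a set of loads may be disconnected, and the interpolation of Section \ref{sec:planner} is not available.

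\appendix
\section{Appendix}

\subsection{Proof of the upper bounds\label{app:upper}}

Consider a controller with stiffness $K$, an energy $E>E^*$ and any $\nu>0$. We construct an unbounded motion of the kind described in Definition \ref{def:margin}. Choose $(A,p)$ and $\gamma>0$ such that
\begin{equation}
\max\{\mathcal D(A),\mathcal M(A,p)\}+3\gamma\leq E.
\end{equation}

\subsubsection{Slow loading}

Take a polygonal line that starts at $0$, visits the points of $A$ one after the other along straight segments, and ends at $p$. Let $\ell$ be its length, and choose $\epsilon>0$ with $2\ell\epsilon\leq\gamma$. Let $w(t)$ traverse the line at a rate that is at most $\nu$ and small enough for \eqref{eq:stiff}, and consider a motion driven by it. Let $t_q$ be the time at which the vertex $q\in A$ is visited, so that $t_p$ is the final time.

Denote by $W_q$ the work \eqref{eq:work} with $t_c=t_q$ and $\bar w=q$. For $t_q\leq t\leq t_p$, integration by parts gives
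\begin{equation*}
W_q(t)=(w(t)-q)^Tx(t)-\int_{t_q}^t\dot w^Tx\,ds.
\end{equation*}
If $x$ is replaced by $K^{-1}w$, the right-hand side becomes $D(w(t),q)$, and by \eqref{eq:stiff} it changes by at most $2\ell\epsilon$. Thus
\begin{equation}
W_q(t)\leq D(w(t),q)+\gamma\leq\mathcal D(A)+\gamma,\label{eq:Wslow}
\end{equation}
because $w(t)\in\mathrm{conv}A$ and $D(\cdot,q)$ is convex.

\subsubsection{Escape}

The motion is now redefined after $t_p$. By causality, this does not affect the wrenches up to $t_p$. Whatever the controller does, \eqref{eq:dynv}--\eqref{eq:dynw} give
\begin{equation}
\dot W_q=\dot{\mathcal T}-(Rf_c-F(q))^Tv-\tau_c^T\omega.\label{eq:Wdot}
\end{equation}
First, bring $v$ and $\omega$ linearly to zero in a time $h$. The kinetic energy does not increase and the control wrench is bounded. For small $h$, therefore, every $W_q$ increases by at most $\gamma$. Let $R_1$ be the attitude reached. By the definition of $\mathcal M$, there is $q\in A$ with
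\begin{equation}
D(p,q)+\tau_M\sigma(R_1,q)_+\leq\mathcal M(A,p).\label{eq:choice}
\end{equation}
This $q$ is taken as the load $\bar w$, and $t_q$ as the contact time.

Next, keep $x$ fixed and rotate the frame about a fixed axis, from rest to rest, so that $Re_3$ moves away from $F(q)$ by the angle $\sigma(R_1,q)_+$. Do this slowly enough that $\mathcal T\leq\gamma$. The last term of \eqref{eq:Wdot} contributes at most $\tau_M\sigma(R_1,q)_+$.

At the final attitude $R_2$ one has $\sigma(R_2,q)\leq0$, so $F(q)$ is not an interior point of the convex set $R_2\mathcal S$. Hence there is a unit vector $n$ such that
\begin{equation*}
n^T(R_2f-F(q))\geq0\quad\forall f\in\mathcal S.
\end{equation*}
Finally, keep $R=R_2$, accelerate along $n$ until $\mathcal T=\gamma$, and maintain that velocity forever. In this phase $\dot W_q\leq\dot{\mathcal T}$.

By \eqref{eq:Wslow} and \eqref{eq:choice}, $W_q\leq\mathcal M(A,p)+3\gamma$ after $t_p$. Thus $W_q\leq E$ for all $t\geq t_q$, while $x$ is unbounded. This proves part 1 of Theorem \ref{thm:main}.

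For \eqref{eq:static}, apply the same construction to the line through $0$, $q$ and $p$, with $\bar w=q$ chosen in advance. The distance $d(R_1,\Pi(p))$ can be made arbitrarily small by reducing $\epsilon$ and then $h$. By \eqref{eq:lipR}, the work then exceeds $D(p,q)+\tau_M\sigma(\Pi(p),q)_+$ by an arbitrarily small amount at most.

\subsection{Proof of Proposition \ref{prop:closed}\label{app:closed}}

Call a time \emph{regular} for $w\in\mathcal W$ if
\begin{equation*}
\mathcal G_w\subset B,\quad d(R,R_p)\leq\pi/2,\quad V_w\leq E+\varepsilon.
\end{equation*}
At regular times the three terms of $V_w$ are nonnegative. By \eqref{eq:H} and \eqref{eq:series}, the variables $v$, $\omega$, $z$, $u$ and $x$ then lie in a fixed bounded set.

\subsubsection{Dissipation}

\begin{lem}\label{lem:diss}
For every $a>0$ there is $\mu>0$ with the following property. Suppose that, on an interval $I$ of length $1/\mu$, a closed-loop motion has $\tau_e=0$ and $f_e=w(t)\in\mathcal W$, where $w$ is $\mu^2$-Lipschitz. If every $t\in I$ is regular for $w(t)$ and $V_w\geq a$ on $I$, then $\int_I\Delta\,dt>\mu^2$.
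\end{lem}
\begin{pf}
Suppose that there are counterexamples with $\mu\to0$. The variation of $w$ on $I$ is at most $\mu$. Since $\omega$ is bounded, $\Delta$ dominates a fixed positive multiple of $\|\dot y\|^2+\|\omega\|^2$. The Cauchy--Schwarz inequality then gives
\begin{equation*}
\int_I\left(\|\dot y\|+\|\omega\|\right)dt=O(\sqrt\mu).
\end{equation*}
For small $\mu$, therefore, $I$ contains at most one sampling time, and each grid point enters or leaves $B$ at most once. Hence $I$ contains a subinterval without updates whose length tends to infinity. Shift these subintervals to start at time zero.

Along a subsequence, $B$ is fixed, and the loads, the initial states and the bounded parameters $(z_j,P_{j-1},\xi_j,\chi_j)$ converge. The solutions then converge, uniformly on compact intervals, to a bounded solution on $[0,\infty)$ of the equations between updates, with a constant load $w$. Along this limit $\Delta=0$, $V_w\geq a$ and $d(R,R_p)\leq\pi/2$. By \eqref{eq:ball}, $w$ is an interior point of $\mathcal C$.

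From $\Delta=0$ one gets $\dot y=0$, $\omega=0$ and $u_c=u_0$. Equations \eqref{eq:dynw} and \eqref{eq:tc} give $\tau_R=0$, so $R=R_p$. Then \eqref{eq:proxy} gives $u_0=z$, and $m\dot v=w-z$ is constant. Boundedness of $v$ and $x$ forces $z=w$ and $v=0$. Finally, $\pi_{\mathcal C}(u)=w$ is interior to $\mathcal C$, so $u=w$. Thus $V_w=0$, a contradiction.
\end{pf}

\subsubsection{Stiffness}

Consider the motion driven by a load path of rate $\nu$, and let
\begin{equation*}
\bar V=\mathcal T+Q_{w(t)}+\tfrac{1}{2k_s}\|u-w(t)\|^2.
\end{equation*}
This function is continuous in time and vanishes at $t=0$. Choose $\varepsilon_0\in(0,\varepsilon)$ so that $\bar V\leq\varepsilon_0$ implies $|z-w|\leq\delta$ and $\|u-w\|\leq\eta/2$. We first show that, if $\bar V\leq\varepsilon_0$ on $[0,T]$, then
\begin{equation}
\mathcal G_{w(t)}\subset B(t)\quad\forall t\in[0,T].\label{eq:incl}
\end{equation}
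Proposition \ref{prop:reserve} with $t_a=t_b=t$ gives
\begin{equation}
\tau_M\sigma(R(t),q)\geq\varepsilon\quad\forall q\in\mathcal G_{w(t)},\ t\in[0,T].\label{eq:res}
\end{equation}
In particular, the inclusion holds at $t=0$. Suppose that it holds at time $t$. By \eqref{eq:res} and the uniform continuity of $R$ and $u$ on $[0,T]$, there is $h>0$, independent of $t$, such that on $[t,t+h]\cap[0,T]$ no point of $\mathcal G_{w(t)}$ is removed and $\|u-w(t)\|\leq\eta$. Then $u\in\mathcal C$ on this interval, by \eqref{eq:ball}. Rule (B2) and \eqref{eq:res} extend the inclusion to the whole interval, and \eqref{eq:incl} follows in finitely many steps.

Consequently, on $[0,T]$ one has $u\in\mathcal C$ and $V_w=\bar V$, and all times are regular. By \eqref{eq:balance} and \eqref{eq:series},
\begin{equation}
\dot{\bar V}\leq c\nu-\Delta,\label{eq:slow}
\end{equation}
where $c>0$ depends only on the design parameters.

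Now let $0<2a\leq\varepsilon_0$, take $\mu$ from Lemma \ref{lem:diss}, and choose $\nu\leq\mu^2$ with $c\nu/\mu\leq\min(a,\mu^2)$. Suppose that $\bar V$ first reaches $2a$ at a time $T$. By \eqref{eq:slow}, $T\geq2/\mu$ and $\bar V\geq a$ on $I=[T-1/\mu,T]$. Moreover,
\begin{equation*}
\int_I\Delta\,dt\leq\frac{c\nu}{\mu}+\bar V(T-1/\mu)-\bar V(T)\leq\mu^2,
\end{equation*}
which contradicts the lemma. Hence $\bar V<2a$ for all times. Since $a$ is arbitrarily small, \eqref{eq:series} shows that the controller has stiffness $K$.

\subsubsection{Contact}

Take the rate $\nu$ corresponding to $2a=\varepsilon_0$. At the contact time,
\begin{equation*}
V_{\bar w}(t_c)\leq\varepsilon_0,\quad|z(t_c)-\bar w|\leq\delta,\quad\mathcal G_{\bar w}\subset B(t_c).
\end{equation*}
As long as $B$ is not empty, Proposition \ref{prop:energy} gives
\begin{equation}
V_{\bar w}(t)\leq V_{\bar w}(t_c)+W(t)\leq\varepsilon_0+E<E+\varepsilon.\label{eq:level}
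\end{equation}
Suppose that $Q_{\bar w}$ first reaches $E+\varepsilon$ at a time $t_b>t_c$. By Proposition \ref{prop:reserve}, no point of $\mathcal G_{\bar w}$ is removed from $B$ during $[t_c,t_b]$. Hence \eqref{eq:H} and \eqref{eq:level} apply at $t_b$ and give $Q_{\bar w}\leq V_{\bar w}<E+\varepsilon$, a contradiction. Proposition \ref{prop:reserve} therefore applies on every interval $[t_c,t]$, and all times $t\geq t_c$ are regular for $\bar w$. This proves uniform boundedness and \eqref{eq:passive}.

If the contact ends, $V_{\bar w}$ is eventually nonincreasing. Since it is nonnegative, $\Delta$ is integrable, and Lemma \ref{lem:diss} excludes a positive limit. Thus $V_{\bar w}\to0$, and the convergence statements follow from \eqref{eq:H} and \eqref{eq:series}.

\subsection{Evaluation of the optimal margin\label{app:cover}}

\subsubsection{Reduction to four loads}

\begin{lem}\label{lem:caps}
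Let $A\subset\mathcal W$ be finite and let $\rho_q\in[0,\pi/2)$ for $q\in A$. Suppose that no unit vector $b$ satisfies $\angle(b,F(q))\leq\rho_q$ for all $q\in A$. Then there are $q_1,q_2,q_3\in A$, not necessarily distinct, and weights $\lambda_i\geq0$ with unit sum, such that
\begin{equation}
\Bigl\|\sum_i\lambda_iF(q_i)\Bigr\|<\sum_i\lambda_i\|F(q_i)\|\cos\rho_{q_i}.\label{eq:cert}
\end{equation}
In particular, these three constraints are already incompatible.
\end{lem}
\begin{pf}
Let $c_q=\|F(q)\|\cos\rho_q$ and $a_q=F(q)/c_q$, so that the constraints read $b^Ta_q\geq1$. Let $\zeta$ be the point of least norm in the convex hull of the $a_q$. It is not zero, because $F(\mathcal W)$ is convex and does not contain the origin. The unit vector $b=\zeta/\|\zeta\|$ satisfies $b^Ta_q\geq\|\zeta\|$ for all $q$, so the hypothesis implies $\|\zeta\|<1$.

The point $\zeta$ is a convex combination of those $a_q$ that lie in the plane $b^Ta=\|\zeta\|$. By Carath\'eodory's theorem three of them suffice, say $\zeta=\sum_i\beta_ia_{q_i}$. Taking $\lambda_i$ proportional to $\beta_i/c_{q_i}$ gives \eqref{eq:cert}. A unit vector satisfying the three constraints would have a scalar product of at least one with $\zeta$, which is impossible.
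\end{pf}

Let $E>E^*$. Choose $(A,p)$ with $\mathcal D(A)<E$ and $\mathcal M(A,p)<E$, and define
\begin{equation}
\rho_q=\theta_M-\frac{E-D(p,q)}{\tau_M}<\theta_M,\quad q\in A.\label{eq:rho}
\end{equation}
Since $D(p,q)<E$, the inequality $D(p,q)+\tau_M\sigma(R,q)_+\geq E$ is equivalent to $\angle(Re_3,F(q))\leq\rho_q$. These constraints are therefore incompatible. Either some $\rho_q$ is negative, or Lemma \ref{lem:caps} applies. In both cases at most three of them are incompatible. Together with $p$, the corresponding loads form a set $A'$ with $\mathcal D(A')<E$ and $\mathcal M(A',p)<E$.

Hence $E^*$ is the infimum of a continuous function on the compact set $\mathcal W^4$, and it is attained. If $A$ is a single load, then $\mathcal D=0$ and $\mathcal M=\tau_M\theta_M$; otherwise $\mathcal D>0$. This proves part 3 of Theorem \ref{thm:main}.

\subsubsection{Isotropic stiffness}

Let the assumptions of Proposition \ref{prop:explicit} hold. For $\alpha\in[0,\theta_M]$, let $q_1,q_2,q_3$ be the vertices of a horizontal equilateral triangle centered at $0$, with $\|q_i\|=mg\tan\alpha$. The unit vectors along the $F(q_i)$ add up to $3\cos\alpha\,e_3$. For every $R$, therefore, one of the vertices satisfies
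\begin{equation}
\sigma(R,q_i)\leq\theta_M-\alpha.\label{eq:vertex}
\end{equation}
For $A=\{0,q_1,q_2,q_3\}$ this gives $\mathcal M(A,0)\leq U(\alpha)+\tau_M(\theta_M-\alpha)$, while $\mathcal D(A)=3U(\alpha)$. Thus
\begin{equation}
E^*\leq E_0\leq\min\{\tau_M\theta_M,\,3U(\theta_M)\}.\label{eq:upper}
\end{equation}
Using \eqref{eq:vertex} with $R=\Pi(0)$ in \eqref{eq:static} also proves \eqref{eq:static2}.

For the lower bounds, let $E^*<E\leq\tau_M\theta_M$ and take $(A,p)$ and the radii \eqref{eq:rho} as in the preceding subsection. The radii are now nonnegative, so Lemma \ref{lem:caps} provides loads $q_i$ and weights $\lambda_i$. Write $\rho_i=\rho_{q_i}$ and
\begin{equation*}
\bar q=\sum_i\lambda_iq_i,\qquad s^2=\sum_i\lambda_i\|q_i-\bar q\|^2,
\end{equation*}
and define $\alpha\in[0,\pi/2)$ by $s=mg\tan\alpha$. As in the proof of Jung's inequality,
\begin{equation*}
s^2=\sum_{i<j}\lambda_i\lambda_j\|q_i-q_j\|^2\leq\tfrac13\max_{i,j}\|q_i-q_j\|^2,
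\end{equation*}
so that
\begin{equation}
3U(\alpha)\leq\mathcal D(A)<E.\label{eq:jung}
\end{equation}
Furthermore, $\sum_i\lambda_i\|F(q_i)\|^2=\|F(\bar q)\|^2+s^2$ and $\|F(\bar q)\|\geq mg$. Applying the Cauchy--Schwarz inequality to \eqref{eq:cert} gives
\begin{equation}
\sum_i\lambda_i\cos^2\rho_i>\frac{\|F(\bar q)\|^2}{\|F(\bar q)\|^2+s^2}\geq\cos^2\alpha.\label{eq:cos}
\end{equation}

Suppose that $\theta_M\leq\pi/4$ and $E^*<E_0$, and take $E=E_0$. The function $\cos^2$ is concave on $[0,\pi/4]$, so \eqref{eq:cos} implies $\sum_i\lambda_i\rho_i<\alpha$. Since $\sum_i\lambda_iD(p,q_i)\geq s^2/(2k)=U(\alpha)$, equation \eqref{eq:rho} then yields
\begin{equation*}
U(\alpha)+\tau_M(\theta_M-\alpha)<E_0.
\end{equation*}
By \eqref{eq:jung} and \eqref{eq:upper}, also $3U(\alpha)<E_0$ and $\alpha<\theta_M$. This contradicts \eqref{eq:E0}. Hence $E^*=E_0$.

Finally, let $\theta_M\in(0,\pi/2)$ be arbitrary and let $\tau_M\theta_M>3U(\theta_M)$, so that the interval $(E^*,\tau_M\theta_M]$ is not empty. For $E$ in this interval, $\rho_i\geq\theta_M-E/\tau_M\geq0$, and \eqref{eq:cos} implies $\alpha>\theta_M-E/\tau_M$. Using \eqref{eq:jung} and letting $E$ decrease to $E^*$,
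\begin{equation*}
3U\left(\theta_M-E^*/\tau_M\right)\leq E^*\leq3U(\theta_M).
\end{equation*}
The right-hand bound shows that $E^*/\tau_M\to0$ as $\tau_M\to\infty$, and \eqref{eq:limit} follows.

\end{document}
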